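# EXTENSION OF 2-LIPSCHITZ AND SMOOTH FUNCTIONS FROM SUBSPACES OF BANACH SPACES

Claude

*Autonomous unpublished manuscript*

UDC 517.98

Let $E$ be a closed subspace of a real Banach space $X$, and let $k\ge 2$ be an integer. It is proved that every function of class $C^{k-1,1}$ on $E$ has an extension of the same class to $X$ if and only if $E$ is locally complemented in $X$. For $k=2$ these are the continuous 2-Lipschitz functions of second order subdifferential calculus. It follows that functions of class $C^{k-1,1}$, or of class $C^k$, extend from all closed subspaces of $X$ exactly when $X$ is isomorphic to a Hilbert space.

# INTRODUCTION

This work determines the subspaces of a Banach space from which all functions with a Lipschitz derivative can be extended. All spaces are real.

The second order subdifferential studied by Sadygov [22] is built from the mixed difference
$$\Delta f(z;x_1,x_2)=f(z+x_1+x_2)-f(z+x_1)-f(z+x_2)+f(z).$$
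The set $\partial_2f(x_0)$ consists of the continuous symmetric bilinear forms majorized by
$$f^{[2]}(x_0;x_1,x_2)=\limsup_{z\to x_0,\ \lambda_1,\lambda_2\downarrow0}\frac{\Delta f(z;\lambda_1x_1,\lambda_2x_2)}{\lambda_1\lambda_2}.$$
Its natural domain is the class of 2-Lipschitz functions, for which $|\Delta f(z;x_1,x_2)|\le K\|x_1\|\|x_2\|$. For continuous $f$ this means that the Fréchet derivative $Df$ exists and is Lipschitz (cf. [11]). Accordingly, we call a function *$k$-Lipschitz* if it is $k-1$ times Fréchet differentiable and $D^{k-1}f$ is Lipschitz.

The subdifferential optimality conditions of [22] require the cost function to be 2-Lipschitz in a full neighborhood of the minimum, although the problem involves only its values on the constraint set. In first order theory the analogous requirement costs nothing, because every Lipschitz function extends (McShane [20]). We ask what it costs at second and higher order, when the constraint set is a closed subspace $E\subset X$.

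Earlier results suggest that extension should be possible in every sufficiently smooth space. Functions of class $C^1$ extend from every closed subspace if $X^*$ is separable (Azagra, Fry and Keener [3]). Whitney's theorem for first order jets with Lipschitz derivative holds in Hilbert spaces (Wells [23], Le Gruyer [15]) and has versions in superreflexive spaces (Azagra and Mudarra [4]). There, however, the derivative is prescribed on all of $X$. By Maurey's theorem [19], bilinear forms extend from every subspace of a space of type 2, for example $L_p$ with $2\le p<\infty$.

In the other direction, Castillo, Defant, García, Pérez-García and Suárez [7] showed that extension of bilinear forms from all subspaces forces type $2-\varepsilon$ for every $\varepsilon>0$. A Hilbert structure follows if the extension of polynomials is required to depend *linearly* and continuously on the polynomial ([7], [9]).

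The subspace $E$ is called *locally complemented* in $X$ if there is a bounded linear operator $\Lambda:E^*\to X^*$ such that $(\Lambda y)|_E=y$ for all $y\in E^*$ (see Fakhoury [8], Kalton [13]). Let $\lambda(E,X)$ be the infimum of the norms of such operators. For reflexive $E$, local complementation is the same as complementation. Our main result is the following.

*Let $k\ge2$ be an integer. Every $k$-Lipschitz function on $E$ has a $k$-Lipschitz extension to $X$ if and only if $E$ is locally complemented in $X$.*

No geometric assumption is made on $E$ or $X$, and no linear dependence of the extension on the function is assumed. In particular, every space not isomorphic to a Hilbert space has a closed subspace carrying a $C^2$ function which has no twice Fréchet differentiable extension near any point. Fractional orders of smoothness and the class $C^\infty$ are not treated here.

Lindenstrauss [16] and Godefroy and Kalton [10] obtained linear maps from nonlinear ones by averaging, and we use this idea. Applied directly, it needs a Lipschitz choice of extensions defined on $E^*$. A 2-Lipschitz extension $F$ gives only a Lipschitz map $DF:E\to X^*$, and $E$ may be very different from $E^*$. The new ingredient that bridges this gap is Lemma 1.1.1. It is combined with the standard construction of laminates (see [21]). The sufficiency of local complementation is an ultrapower argument known for polynomials and holomorphic functions (Lindström and Ryan [18], cf. Aron and Berner [2]).

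The work has three chapters. In 1.1 a conservation lemma for chains of operators is proved. In 1.2 such chains are realized as mean derivatives of smooth functions.

In 2.1 a Lipschitz lifting of the derivative is converted into a linear extension operator. The main theorem is proved in 2.2, and Hilbert spaces are characterized in 2.3.

Chapter 3 records two by-products of the method. In 3.1 it is shown that the Lipschitz-free space over any infinite dimensional Banach space contains uniformly complemented copies of all finite dimensional spaces. In 3.2 this is applied to Lipschitz solutions of an operator inclusion with a parameter.

We use Dvoretzky's theorem, Auerbach bases, the principle of local reflexivity and Pełczyński's decomposition method in their usual forms (see [1]). The open ball of $X$ with center $0$ and radius $r$ is denoted by $U_X(r)$, and Euclidean norms are denoted by $|\cdot|$. Statements and formulas are numbered anew in each section, so Lemma 1.1.3 means Lemma 3 of section 1.1.

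# Ch. 1. CHAINS OF OPERATORS AND MEAN DERIVATIVES

## 1.1. A conservation lemma

In this section $Y$ is a normed space of finite dimension $d\ge1$, and $Z$ is an arbitrary Banach space.

**Lemma 1.** *There exist a finite dimensional Euclidean space $H$, operators $B_0=0,B_1,\dots,B_m:H\to Y$ of norm at most 1, and operators $S_1,\dots,S_m:Y\to H$ with the following properties:*

1) *$\sum_{j=1}^m B_jS_j=\mathrm{id}_Y$;*

2) *for every $Z$ and all operators $T_0=0,T_1,\dots,T_m:H\to Z$ such that $T_j-T_{j-1}$ vanishes on $K_j=\ker(B_j-B_{j-1})$ for each $j$, one has*
$$\Big\|\sum_{j=1}^mT_jS_j\Big\|\le3\max_j\|T_j\|.$$

**Proof.** Complete a unit vector $y\in Y$ to a basis $y,y_2,\dots,y_d$ of unit vectors. Define $C:\ell_2^d\to Y$ by $Ce_1=\frac23y$ and $Ce_i=y_i/(3d)$ for $i\ge2$. Then $C$ is invertible, $\|C\|\le1$ and $|C^{-1}y|<2$. By compactness of the unit sphere there are invertible contractions $C_1,\dots,C_p:\ell_2^d\to Y$ such that
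$$\min_{1\le s\le p}|C_s^{-1}y|\le2\|y\|\qquad(y\in Y).\tag{1}$$
Continue this list periodically by $C_{j+p}=C_j$. Put $\kappa=\max_s\|C_s^{-1}\|$, choose an integer $n\ge(p\kappa)^2$, and put $m=np$.

Let $H$ be the orthogonal sum of $m$ copies of $\ell_2^d$. For $1\le j\le m$ put $B_j(h_1,\dots,h_m)=C_jh_j$. Let $J_jy\in H$ have $j$-th component $C_j^{-1}y$ and all other components zero. Then $B_jJ_j=\mathrm{id}_Y$, and $B_jJ_i=0$ for $i\ne j$. Put $S_j=J_j/n$ if $j\equiv1\pmod p$, and $S_j=0$ otherwise. This gives 1).

Let $T_j$ be as in 2), and put $M=\max_j\|T_j\|$. The range of $J_i$ lies in $K_j$ unless $j\in\{i,i+1\}$. Hence, for $2\le j\le m$,
$$T_{j-1}J_j=T_0J_j=0,\qquad T_jJ_{j-1}=T_mJ_{j-1}.$$
The range of $J_j+J_{j-1}$ also lies in $K_j$, so $(T_j-T_{j-1})(J_j+J_{j-1})=0$. Together these identities give
$$T_jJ_j-T_{j-1}J_{j-1}=-T_mJ_{j-1}.\tag{2}$$
Thus all changes of $T_jJ_j$ are recorded by the single operator $T_m$, on mutually orthogonal subspaces.

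For $1\le s\le p$ put
$$\Lambda_s=\frac1n\sum_{l=0}^{n-1}T_{lp+s}J_{lp+s}.$$
Then $\Lambda_1=\sum_jT_jS_j$ and $\|\Lambda_sy\|\le M|C_s^{-1}y|$. By (2) and orthogonality, for $2\le s\le p$,
$$\|\Lambda_s-\Lambda_{s-1}\|\le M\Big\|\frac1n\sum_{l=0}^{n-1}J_{lp+s-1}\Big\|\le\frac{M\kappa}{\sqrt n}\le\frac Mp.$$
Therefore $\|\Lambda_1y\|\le M\|y\|+M|C_s^{-1}y|$ for every $s$. By (1), $\|\Lambda_1\|\le3M$. The lemma is proved.

**Lemma 2.** *Let $E$ be an infinite dimensional Banach space, $E_0$ a closed subspace of finite codimension, and $H$ a finite dimensional Euclidean space. There exist an operator $Q:E\to H$ with $\|Q\|\le1$ and a finite dimensional subspace $V\subset E_0$ such that every $h\in H$ equals $Qu$ for some $u\in V$ with $\|u\|\le7|h|$.*

**Proof.** The annihilator $E_0^\perp\subset E^*$ is finite dimensional. Choose finitely many unit vectors $x_i\in E$ such that $\max_i|z(x_i)|\ge\|z\|/2$ for all $z\in E_0^\perp$. Let $W\subset E^*$ be the annihilator of these vectors. For $a\in W$ and $z\in E_0^\perp$ we have $\|z\|\le2\|a+z\|$, and hence $\|a\|\le3\|a+z\|$. By the Hahn–Banach theorem,
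$$\|a|_{E_0}\|=\operatorname{dist}(a,E_0^\perp)\ge\|a\|/3.$$

By Dvoretzky's theorem there is an operator $\iota:H\to W$ with $|h|/2\le\|\iota h\|\le|h|$. Define $Q$ by $\langle Qx,h\rangle=(\iota h)(x)$. Then $\|Q\|\le1$, and for every unit vector $h$ there is a unit vector $u\in E_0$ with $\langle Qu,h\rangle>1/7$.

By compactness, finitely many such $u$ serve for all $h$. Let $V$ be their span. The image under $Q$ of the closed unit ball of $V$ is compact and convex, and its support function exceeds $1/7$ on the unit sphere. Hence it contains the ball of radius $1/7$. The lemma is proved.

Fix $Y$, $E$ and $E_0$, and take the objects given by Lemmas 1 and 2. Put $V_j=\{u\in V:Qu\in K_j\}$.

**Lemma 3.** *There exist operators $R_0,\dots,R_m:Y\to V$ and a number $\gamma>0$ such that*
$$\sum_{j=0}^mB_jQR_j=\mathrm{id}_Y,$$
*and, for every $Z$ and all operators $A_0,\dots,A_m:V\to Z$,*
$$\Big\|\sum_{j=0}^mA_jR_j\Big\|\le42\max_j\|A_j\|+\gamma\max_{j\ge1}\|(A_j-A_{j-1})|_{V_j}\|.$$

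**Proof.** Let $\sigma:H\to V$ be any linear right inverse of $Q$. Put $R_j=\sigma S_j$ for $j\ge1$ and $R_0=-\sum_{j\ge1}R_j$. The identity follows from Lemma 1 and $B_0=0$.

Denote the two maxima by $a$ and $\varepsilon$. Put $T_j=(A_j-A_0)\sigma$, so that $\sum_{j\ge0}A_jR_j=\sum_{j\ge1}T_jS_j$. Given $h$ with $|h|\le1$, take $u\in V$ with $Qu=h$ and $\|u\|\le7$. The vector $\sigma h-u$ lies in every $V_i$. Hence
$$\|T_j\|\le14a+m(7+\|\sigma\|)\varepsilon.$$

Let $P_i$ be the orthogonal projection onto $K_i^\perp$, and put $T_j'=\sum_{i=1}^j(T_i-T_{i-1})P_i$. Since $\sigma(K_i)\subset V_i$, we have $\|T_j-T_j'\|\le m\|\sigma\|\varepsilon$. Lemma 1 applies to the operators $T_j'$, so
$$\Big\|\sum_jT_jS_j\Big\|\le3\max_j\|T_j\|+m\|\sigma\|\Big(3+\sum_j\|S_j\|\Big)\varepsilon.$$
The last two estimates give the required inequality. The lemma is proved.

**Remark 1.** Each step of the chain $(B_j)$ splits into steps of rank one. Let $(a_s)$ be an orthonormal basis of $K_j^\perp$ and $b_s=(B_j-B_{j-1})a_s$. Then
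$$B_j=B_{j-1}+\sum_s\langle\cdot,a_s\rangle b_s,\qquad\|b_s\|\le2.$$
If the terms are added one at a time, all intermediate operators have norm at most 3. Each functional $\langle Q\cdot,a_s\rangle$ vanishes on $V_j$ but not on all of $V$.

## 1.2. Functions with prescribed mean derivatives

Let $V$ be a finite dimensional subspace of a Banach space $E$. Integrals are taken with respect to a Lebesgue measure on $V$. By a *density* we mean a nonnegative $C^\infty$ function $w$ on $V$ with integral 1 and compact support in $U_V(r)$.

The *mean derivative* of a Lipschitz map $G:U_V(r)\to Z$ is the operator $A(G,w):V\to Z$ given by
$$A(G,w)u=-\int G\,\partial_uw=\lim_{s\to0}\int\frac{G(z+su)-G(z)}{s}\,w(z)\,dz.$$
Clearly $\|A(G,w)\|\le\operatorname{Lip}G$.

**Lemma 1.** *Let $k\ge1$, and let $Y$ be a finite dimensional normed space. Let $q_0=0,q_1,\dots,q_N:E\to Y$ be polynomials such that*
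$$q_i(x)-q_{i-1}(x)=\frac{\zeta_i(x)^k}{k!}\,y_i,\qquad\|D^kq_i\|\le M,$$
*where $y_i\in Y$, $\zeta_i\in E^*$ and $\zeta_i|_V\ne0$. Then for all $r,\eta>0$ there exist a $C^\infty$ map $f:E\to Y$, bounded together with each of its derivatives, and densities $w_0,\dots,w_N$ such that*

1) *$\|D^lf\|\le\eta$ for $0\le l<k$, and $\|D^kf\|\le3M+\eta$, everywhere on $E$;*

2) *$\big\|\int D^kf(z)\,w_i(z)\,dz-D^kq_i\big\|\le\eta$ for $0\le i\le N$, in the norm of $k$-linear maps on $E$;*

3) *for every Banach space $Z$, every Lipschitz map $G:U_V(r)\to Z$, every $i\ge1$ and every $u\in V\cap\ker\zeta_i$,*
$$\|A(G,w_i)u-A(G,w_{i-1})u\|\le\eta\,\|u\|\operatorname{Lip}G.$$

**Proof.** Choose 1-periodic $C^\infty$ functions $\psi,\chi,\beta$ on $\mathbb R$ as follows:

- $\psi$ has mean zero, $|\psi|\le1$, and $\psi=1$ near 0;
- $0\le\chi\le1$, $\chi=1$ near 0, and $\chi=0$ wherever $\psi\ne1$;
- $\beta\ge0$ has mean one, and $\beta=0$ wherever $\chi\ne1$.

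Let $\varphi$ be a 1-periodic function with $\varphi^{(k)}=\psi$, and put $M_i=D^kq_i$. Start from $\chi_0=1$ and any density $w_0$. For numbers $\delta_i>0$ define
$$\chi_i=\chi_{i-1}\,\chi(\zeta_i/\delta_i),\qquad f_i=\delta_i^k\,\chi_{i-1}\,\varphi(\zeta_i/\delta_i)\,y_i,$$
$$g_i=\chi_{i-1}\,\psi(\zeta_i/\delta_i)\,(M_i-M_{i-1}),$$
$$c_i=\int w_{i-1}\,\beta(\zeta_i/\delta_i),\qquad w_i=c_i^{-1}w_{i-1}\,\beta(\zeta_i/\delta_i).$$

Fix $\delta_1,\dots,\delta_{i-1}$ and let $\delta_i\to0$. Every derivative of $\chi_{i-1}$ is bounded. By the Leibniz formula,
$$D^lf_i\to0\quad(l<k),\qquad D^kf_i-g_i\to0\tag{1}$$
uniformly on $E$.

Since $\zeta_i|_V\ne0$, a continuous periodic function of $\zeta_i/\delta_i$ tends weakly* in $L_\infty(V)$ to its mean. Hence $c_i\to1$ and
$$\int g_iw_l\to0\qquad(l<i).\tag{2}$$

If $u\in V\cap\ker\zeta_i$, then $\partial_u\beta(\zeta_i/\delta_i)=0$. Therefore
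$$A(G,w_i)u-A(G,w_{i-1})u=\int\big(1-c_i^{-1}\beta(\zeta_i/\delta_i)\big)\,G\,\partial_uw_{i-1}.\tag{3}$$
Let $G$ be real valued with $G(0)=0$ and $\operatorname{Lip}G\le1$, and let $\|u\|\le1$. By the Arzelà–Ascoli theorem, the functions $G\,\partial_uw_{i-1}$ form a relatively compact subset of $L_1(V)$. The first factor in the integral is bounded and tends weakly* to zero. So (3) tends to zero uniformly in such $G$ and $u$.

Choose $\delta_1,\dots,\delta_N$ successively so that $c_i>0$ and all quantities in (1)–(3) have norm at most $\eta/(2N)$. Put $f=\sum_if_i$. Property 3) follows, because constants have mean derivative zero and a $Z$-valued map can be composed with functionals of norm one. The first part of 1) follows from (1), and also
$$\Big\|D^kf-\sum_ig_i\Big\|\le\eta/2.\tag{4}$$

Fix $x\in E$. Let $J$ be the first index with $\chi_J(x)=0$, or $J=N$ if there is none. Then $g_i(x)=0$ for $i>J$, and $\|g_J(x)\|\le2M$. For $i<J$ we have $\psi(\zeta_i(x)/\delta_i)=1$, so
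$$\sum_{i<J}g_i(x)=\sum_{i<J}\chi_{i-1}(x)(M_i-M_{i-1}).$$
The numbers $\chi_i(x)$ are nonnegative and nonincreasing, and $\chi_0=1$. Summation by parts shows that the last sum is a convex combination of the $M_i$. Thus $\|\sum_ig_i(x)\|\le3M$, and (4) completes the proof of 1).

At a point where $w_l\ne0$ we have $\chi(\zeta_i/\delta_i)=\psi(\zeta_i/\delta_i)=1$ for all $i\le l$. Hence $\sum_{i\le l}g_i=M_l$ there. Together with (2) and (4), this gives 2). The lemma is proved.

# Ch. 2. EXTENSION OF $k$-LIPSCHITZ FUNCTIONS

In this chapter $k\ge2$ is an integer and $E$ is a closed subspace of a Banach space $X$. Let $\mathcal C^k(E)$ be the Banach space of $k$ times Fréchet differentiable functions $f:E\to\mathbb R$ such that $D^kf$ is uniformly continuous and
$$\|f\|_k=\max_{0\le l\le k}\ \sup_{x\in E}\|D^lf(x)\|<\infty.$$

## 2.1. Lipschitz liftings of the derivative

A *lifting* of $D^{k-1}f$ on an open set $O\subset E$ is a map $\Phi$ which assigns to each $z\in O$ a bounded $(k-1)$-linear form $\Phi(z)$ on $X$ whose restriction to $E$ is $D^{k-1}f(z)$. If $F$ is a $k$-Lipschitz extension of $f$, then $\Phi(z)=D^{k-1}F(z)$ is a Lipschitz lifting.

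**Theorem 1.** *Let $E$ be infinite dimensional, let $Y\subset E^*$ be a nonzero finite dimensional subspace, and let $r>0$. There is a $C^\infty$ function $f\in\mathcal C^k(E)$ with $\|f\|_k\le1$ and the following property. If $D^{k-1}f$ has a lifting on $U_E(r)$ with Lipschitz constant $L$, then there is a linear operator $\Lambda_Y:Y\to X^*$ such that*
$$(\Lambda_Yy)|_E=y\quad(y\in Y),\qquad\|\Lambda_Y\|\le1400\,k^kL.$$

**Proof.** Choose a unit vector $t\in E$ annihilated by $Y$, and $\tau\in E^*$ with $\|\tau\|=\tau(t)=1$. Put
$$E_0=\{x\in E:\ \tau(x)=0,\ y(x)=0\text{ for all }y\in Y\}.$$
For these $Y$, $E$ and $E_0$, take $H,B_j,Q,V,V_j,R_j,\gamma$ from section 1.1.

With an operator $B:H\to Y$ associate the polynomial
$$q_B(z)=\frac{(BQz)(z)\,\tau(z)^{k-2}}{(k-2)!},\qquad z\in E.$$
It is the diagonal of a $k$-linear form of norm at most $\|B\|/(k-2)!$, so $\|D^kq_B\|\le k^k\|B\|$.

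A vector $u\in V$ is annihilated by $Y$ and by $\tau$. Hence
$$\partial_uq_B(z)=\frac{(BQu)(z)\,\tau(z)^{k-2}}{(k-2)!}.$$
Since $Y$ annihilates $t$ and $\tau(t)=1$, it follows that
$$D^kq_B[u,t,\dots,t,x]=(BQu)(x)\qquad(u\in V,\ x\in E).\tag{1}$$
Here and below $t$ is repeated $k-2$ times.

We now join $q_{B_{j-1}}$ to $q_{B_j}$ by steps of the kind allowed in Lemma 1.2.1. By Remark 1.1.1, we can pass from one to the other by adding polynomials
$$\frac{2}{(k-2)!}\,\ell_1\cdots\ell_k,\qquad\ell_1=\langle Q\cdot,a_s\rangle,\quad\ell_2=b_s/2,\quad\ell_3=\dots=\ell_k=\tau.$$
All the $\ell_i$ have norm at most 1. Split each product by the polarization formula
$$\ell_1\cdots\ell_k=\frac1{2^kk!}\sum_{\epsilon\in\{-1,1\}^k}\epsilon_1\cdots\epsilon_k\,(\epsilon_1\ell_1+\dots+\epsilon_k\ell_k)^k,$$
and add the terms one at a time. The $k$-th derivative of any partial sum in this formula has norm at most $k^k$.

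We obtain real polynomials $q_0=0,q_1,\dots,q_N$ and indices $0=i_0<i_1<\dots<i_m=N$ such that $q_{i_j}=q_{B_j}$ and
$$\|D^kq_i\|\le3k^k+2k^k=5k^k.$$
Each difference $q_i-q_{i-1}$ is a multiple of the $k$-th power of a functional $\zeta_i$. On $V$ this functional equals $\pm\ell_1$. Thus $\zeta_i|_V\ne0$, and
$$\zeta_i|_{V_j}=0\qquad(i_{j-1}<i\le i_j).\tag{2}$$

All these objects being fixed, put $d=\dim Y$ and choose $\eta\in(0,1]$ such that
$$\gamma N\eta\le1,\qquad d\eta\sum_j\|R_j\|\le\tfrac12.$$
Lemma 1.2.1 gives a function $f$ with $\|f\|_k\le16k^k$, and densities $w_0,\dots,w_N$.

Suppose that $\Phi$ is a lifting of $D^{k-1}f$ on $U_E(r)$ with Lipschitz constant $L$. Put
$$G(z)=\Phi(z)[t,\dots,t,\cdot\,]\in X^*\qquad(z\in U_V(r)),$$
$$A_j=A(G,w_{i_j}),\qquad\Lambda_0=\sum_{j=0}^mA_jR_j.$$
Then $\|A_j\|\le L$. By (2) and property 3) of Lemma 1.2.1, $\|(A_j-A_{j-1})|_{V_j}\|\le N\eta L$. Lemma 1.1.3 gives $\|\Lambda_0\|\le43L$.

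For $u\in V$ and $x\in E$, integration by parts gives
$$(A_ju)(x)=\int D^kf(z)[u,t,\dots,t,x]\,w_{i_j}(z)\,dz.$$
By (1) and property 2) of Lemma 1.2.1, $\|(A_ju)|_E-B_jQu\|\le\eta\|u\|$. Since $\sum_jB_jQR_j=\mathrm{id}_Y$, we get
$$\|y-(\Lambda_0y)|_E\|\le\frac{\|y\|}{2d}\qquad(y\in Y).$$

Take an Auerbach basis $y_1,\dots,y_d$ of $Y$. Extend each functional $y_i-(\Lambda_0y_i)|_E$ to $X$ with the same norm. These extensions define a linear operator $\Lambda_1:Y\to X^*$ with $\|\Lambda_1\|\le1/2$. The operator $\Lambda_Y=\Lambda_0+\Lambda_1$ satisfies $(\Lambda_Yy)|_E=y$. In particular
$$1\le\|\Lambda_Y\|\le43L+\tfrac12,$$
which implies $\|\Lambda_Y\|\le86L$. It remains to divide $f$ by $16k^k$ and to note that $86\cdot16<1400$. The theorem is proved.

## 2.2. A necessary and sufficient condition for extension

**Theorem 1.** *Let $E$ be a closed subspace of a Banach space $X$, and let $k\ge2$ be an integer. The following conditions are equivalent:*

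1) *$E$ is locally complemented in $X$;*

2) *every $k$-Lipschitz function on $E$ has a $k$-Lipschitz extension to $X$;*

3) *for every $f\in\mathcal C^k(E)$, the derivative $D^{k-1}f$ has a Lipschitz lifting on some neighborhood of $0$ in $E$.*

*If they hold, the extension $F$ in 2) can be chosen to depend linearly on $f$, with*
$$\operatorname{Lip}D^{k-1}F\le\lambda(E,X)^k\operatorname{Lip}D^{k-1}f.$$
*If they fail, the functions that have a lifting as in 3) form a set of first category in $\mathcal C^k(E)$.*

**Proof.** Suppose that 1) holds, and put $\lambda=\lambda(E,X)$. If $\Lambda:E^*\to X^*$ is a linear extension operator, then $\Lambda^*|_X:X\to E^{**}$ is the identity on $E$. Consider pairs $\alpha=(X_\alpha,\varepsilon_\alpha)$, where $X_\alpha\subset X$ is finite dimensional and $\varepsilon_\alpha>0$. By the principle of local reflexivity there is an operator $P_\alpha:X_\alpha\to E$ which is the identity on $X_\alpha\cap E$ and has norm at most $\lambda+\varepsilon_\alpha$.

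Direct the pairs by increasing $X_\alpha$ and decreasing $\varepsilon_\alpha$. Take an ultrafilter $\mathcal U$ containing all tails. For a $k$-Lipschitz function $f$ on $E$ and $0\le l<k$, put
$$F_l(x)[h_1,\dots,h_l]=\lim_{\mathcal U}D^lf(P_\alpha x)[P_\alpha h_1,\dots,P_\alpha h_l].$$
These derivatives of $f$ are bounded and Lipschitz on bounded sets. So the limits exist and define bounded multilinear forms. For $l\le k-2$ we have, on each bounded set, an estimate
$$\|D^lf(x+h)-D^lf(x)-D^{l+1}f(x)h\|\le C\|h\|^2.$$
It passes to the limit and gives $DF_l=F_{l+1}$. Likewise $\operatorname{Lip}F_{k-1}\le\lambda^k\operatorname{Lip}D^{k-1}f$. Thus $F=F_0$ is the required extension, and it is linear in $f$.

Clearly 2) implies 3). By Baire's theorem, it remains to prove that 1) holds whenever the functions with a lifting as in 3) form a set of second category. Finite dimensional subspaces are complemented, so we may assume that $E$ is infinite dimensional.

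Let $\mathcal P_r$ be the space of pairs $(f,\Phi)$, where $f\in\mathcal C^k(E)$ and $\Phi$ is a Lipschitz lifting of $D^{k-1}f$ on $U_E(r)$. It is a Banach space with the norm $\|f\|_k+\|\Phi(0)\|+\operatorname{Lip}\Phi$. For some $r=1/n$, the operator $(f,\Phi)\mapsto f$ has range of second category. By the open mapping theorem there is $L$ such that, whenever $\|f\|_k\le1$, the derivative $D^{k-1}f$ has a lifting on $U_E(r)$ with Lipschitz constant at most $L$.

Theorem 2.1.1 now gives, for every finite dimensional $Y\subset E^*$, an extension operator $\Lambda_Y:Y\to X^*$ of norm at most $1400k^kL$. Direct the subspaces $Y$ by inclusion. Let $\Lambda y$ be the weak* limit of $\Lambda_Yy$ along an ultrafilter containing all tails. Then $\Lambda$ is linear, $\|\Lambda\|\le1400k^kL$ and $(\Lambda y)|_E=y$. The theorem is proved.

Let $\kappa_k(E,X)$ be the infimum of the numbers $\kappa$ such that every $k$-Lipschitz function $f$ on $E$ has a $k$-Lipschitz extension $F$ with $\operatorname{Lip}D^{k-1}F\le\kappa\operatorname{Lip}D^{k-1}f$. In the last paragraph of the proof one can take any $L>\kappa_k(E,X)$. This gives the following estimate.

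**Corollary 1.** *If $E$ is infinite dimensional, then*
$$\frac{\lambda(E,X)}{1400\,k^k}\le\kappa_k(E,X)\le\lambda(E,X)^k.$$

**Corollary 2.** *Let $E$ be reflexive. Every function of class $C^k$ on $E$ has an extension of class $C^k$ to $X$ if and only if $E$ is complemented in $X$.*

**Proof.** A function of class $C^k$ is $k$-Lipschitz near each point. So the extension property implies 3), and hence 1). Then $\Lambda^*|_X$ is a projection onto $E^{**}=E$. Conversely, if $P$ is a projection onto $E$, then $f\circ P$ extends $f$. The corollary is proved.

**Corollary 3.** *Let $E$ be separable and not locally complemented in $X$. Then every $f\in\mathcal C^k(E)$ outside a set of first category has the following property. If $\Omega\subset X$ is open and meets $E$, then no function $F$ on $\Omega$ that agrees with $f$ on $\Omega\cap E$ is $k$-Lipschitz, or $k$ times Fréchet differentiable, on $\Omega$.*

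**Proof.** Apply the last assertion of Theorem 1, after translation, at each point of a countable dense subset of $E$. For $f$ outside a set of first category, $D^{k-1}f$ then has no Lipschitz lifting on any ball of $E$. This excludes $k$-Lipschitz functions $F$.

Suppose that $F$ is $k$ times differentiable. Then $\Phi=D^{k-1}F$ is differentiable on $O=\Omega\cap E$. The sets
$$O_n=\{z\in O:\ \|\Phi(z')-\Phi(z)\|\le n\|z'-z\|\ \text{ for all }z'\in O\text{ with }\|z'-z\|<1/n\}$$
are closed in $O$ and cover it. By Baire's theorem some $O_n$ contains a ball, which we may take of diameter less than $1/n$. On this ball $\Phi$ is a Lipschitz lifting, a contradiction. The corollary is proved.

## 2.3. A characterization of Hilbert spaces

We use the theorem of Lindenstrauss and Tzafriri [17] in its local form (see also [1]): *if there is a number $c$ such that every finite dimensional subspace of a Banach space is the range of a projection of norm at most $c$, then the space is isomorphic to a Hilbert space.* The following consequence is known (cf. [7]). Its proof is included for completeness.

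**Lemma 1.** *If $X$ is not isomorphic to a Hilbert space, then it has a separable closed subspace which is not locally complemented.*

**Proof.** No closed subspace of finite codimension in $X$ is isomorphic to a Hilbert space. Put $X_1=X$. Given $X_n$, choose a finite dimensional subspace $E_n\subset X_n$ onto which every projection from $X_n$ has norm greater than $n$.

Choose finitely many functionals $x_i^*$ of norm one such that $\max_i|x_i^*(x)|\ge\|x\|/2$ on $E_1+\dots+E_n$. Let $X_{n+1}$ be the intersection of $X_n$ with their kernels. Then $\|x\|\le2\|x+z\|$ for $x\in E_1+\dots+E_n$ and $z\in X_{n+1}$.

Let $E$ be the closed span of all the $E_n$. By the last inequality, the natural projections $\pi_n:E\to E_n$ have norm at most 4. If $\Lambda:E^*\to X^*$ were a bounded linear extension operator, then $\pi_n^{**}\Lambda^*|_{X_n}$ would be a projection onto $E_n$ of norm at most $4\|\Lambda\|$. This is impossible for large $n$. The lemma is proved.

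**Theorem 1.** *Let $X$ be a Banach space and let $k\ge2$ be an integer. The following conditions are equivalent:*

1) *$X$ is isomorphic to a Hilbert space;*

2) *every $k$-Lipschitz function on every closed subspace has a $k$-Lipschitz extension to $X$;*

3) *every function of class $C^k$ on every closed subspace has an extension of class $C^k$ to $X$.*

*If they fail, there exist a separable closed subspace $E$ and a function $f\in\mathcal C^k(E)$ which has neither a $k$-Lipschitz nor a $k$ times Fréchet differentiable extension to a neighborhood in $X$ of any point of $E$.*

**Proof.** Under 1) every closed subspace is complemented, and composition with a projection gives 2) and 3). If 1) fails, apply Lemma 1 and Corollary 2.2.3. The resulting function violates both 2) and 3). The theorem is proved.

**Remark 1.** Take $k=2$ and $X=L_p[0,1]$ with $2<p<\infty$. The function $f$ of Theorem 1 satisfies $\partial_2f(x)=\{D^2f(x)\}$ at every point of $E$. By Maurey's theorem [19], all these bilinear forms extend to $X$ with uniformly bounded norms. Thus the obstruction to extending $f$ cannot be seen in its second order subdifferential at any single point.

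# Ch. 3. CONSEQUENCES FOR LIPSCHITZ MAPS

## 3.1. Spaces of Lipschitz functions

Let $\mathrm{Lip}_0(E)$ be the space of real Lipschitz functions on $E$ that vanish at 0. Its canonical predual $\mathcal F(E)$, the Lipschitz-free space, is the closed span of the evaluations $\delta_z$ in $\mathrm{Lip}_0(E)^*$ (see [10]).

**Theorem 1.** *Let $E$ be an infinite dimensional Banach space and $Y$ a finite dimensional normed space. There exist a map $f:E\to Y$ with $f(0)=0$ and $\operatorname{Lip}f\le20$, a finite dimensional subspace $V\subset E$, and a linear map $y\mapsto\mu_y$ from $Y$ to $C_c^\infty(V)$ such that*
$$\int_Vf\mu_y=y,\qquad\Big\|\int_VG\mu_y\Big\|\le43\,\|y\|\operatorname{Lip}G$$
*for all $y\in Y$ and all Lipschitz maps $G$ from $E$ to a Banach space.*

**Proof.** We may assume $Y\ne\{0\}$. Take the objects of section 1.1 with $E_0=E$. By Remark 1.1.1, the linear maps $B_jQ$ are members $q_{i_j}$ of a chain $q_0,\dots,q_N$ satisfying the hypotheses of Lemma 1.2.1 with $k=1$ and $M=3$. Moreover, $\zeta_i|_{V_j}=0$ for $i_{j-1}<i\le i_j$.

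Apply that lemma with $r=1$ and with $\eta\le1$ such that $\gamma N\eta\le1$ and $\eta\sum_j\|R_j\|\le1/2$. It gives densities $w_i$ and a map $f_0$ with $\operatorname{Lip}f_0\le10$. Put
$$\mu_y=-\sum_{j=0}^m\partial_{R_jy}\,w_{i_j},\qquad\text{so that}\qquad\int G\mu_y=\sum_{j=0}^mA(G,w_{i_j})R_jy.$$
The required inequality follows from Lemma 1.1.3 and property 3) of Lemma 1.2.1.

By property 2) of that lemma, the operator $Ty=\int f_0\mu_y$ satisfies $\|T-\mathrm{id}_Y\|\le1/2$. Since $\int\mu_y=0$, the map $f=T^{-1}(f_0-f_0(0))$ has the required properties. The theorem is proved.

**Corollary 1.** *If $E$ is infinite dimensional, then every finite dimensional normed space is 860-isomorphic to an 860-complemented subspace of $\mathcal F(E)$. In particular, $\mathcal F(\ell_2)$ has no finite cotype.*

**Proof.** The operator $y\mapsto\int\delta_z\,\mu_y(z)\,dz$ has norm at most 43. The operator $\mathcal F(E)\to Y$ defined by $\delta_z\mapsto f(z)$ has norm at most 20 and is its left inverse. For the last assertion take $Y=\ell_\infty^n$. The corollary is proved.

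For $\mathcal F(\ell_1)$, the absence of finite cotype is due to Bourgain [5]. Isomorphisms between spaces of Lipschitz functions were studied by Candido, Cúth and Doucha [6]. In this connection we note the following.

**Corollary 2.** *The spaces $\mathrm{Lip}_0(E)$, where $E$ runs over the separable infinite dimensional Banach spaces, are mutually isomorphic.*

**Proof.** Let $(Y_n)$ be a sequence dense in the class of finite dimensional spaces for the Banach–Mazur distance, and put $\mathcal J=(\sum_nY_n^*)_{\ell_\infty}$. Johnson [12] proved that the dual of every separable Banach space is isomorphic to a complemented subspace of $\mathcal J$. This applies to $\mathrm{Lip}_0(E)=\mathcal F(E)^*$.

Kaufmann [14] proved that $\mathcal F(E)$ is isomorphic to $\ell_1(\mathcal F(E))$. Hence $\mathrm{Lip}_0(E)$ is isomorphic to $\ell_\infty(\mathrm{Lip}_0(E))$. By Corollary 1 and duality, the latter space contains a complemented copy of $\mathcal J$. Pełczyński's decomposition method gives $\mathrm{Lip}_0(E)\simeq\mathcal J$. The corollary is proved.

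## 3.2. Lipschitz solutions of an operator inclusion

Let $A:X\to W$ be a bounded linear surjection between Banach spaces, and let $f:E\to W$ be Lipschitz. Consider the inclusion
$$u(p)\in A^{-1}(f(p)),\qquad p\in E.\tag{1}$$
By the open mapping theorem, its right side is Lipschitz in the parameter $p$ for the Hausdorff metric.

**Theorem 1.** *Let $X$ be reflexive, and let $E$ be any infinite dimensional Banach space. Inclusion (1) has a Lipschitz solution $u:E\to X$ for every Lipschitz map $f:E\to W$ if and only if $A$ has a bounded linear right inverse.*

**Proof.** Sufficiency is clear. Suppose that Lipschitz solutions always exist. Apply the open mapping theorem to the operator $u\mapsto A\circ u$ on Lipschitz maps that vanish at 0. It gives a number $c$ such that every Lipschitz $f$ with $f(0)=0$ admits a solution with $\operatorname{Lip}u\le c\operatorname{Lip}f$.

For a finite dimensional subspace $Y\subset W$, take $f$ and $\mu_y$ from Theorem 3.1.1, and let $u$ be such a solution. The linear operator $\Lambda_Yy=\int u\mu_y$ satisfies $A\Lambda_Yy=y$ and $\|\Lambda_Y\|\le860c$. Since $X$ is reflexive, these operators have a pointwise weak limit along an ultrafilter, as in the proof of Theorem 2.2.1. The limit is a bounded linear right inverse of $A$. The theorem is proved.

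# CONTENTS

- Introduction
- Ch. 1. Chains of operators and mean derivatives
  - 1.1. A conservation lemma
  - 1.2. Functions with prescribed mean derivatives
- Ch. 2. Extension of $k$-Lipschitz functions
  - 2.1. Lipschitz liftings of the derivative
  - 2.2. A necessary and sufficient condition for extension
  - 2.3. A characterization of Hilbert spaces
- Ch. 3. Consequences for Lipschitz maps
  - 3.1. Spaces of Lipschitz functions
  - 3.2. Lipschitz solutions of an operator inclusion
- References
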